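# Quantum Threshold Search at the classical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of an unknown quantum state, $m$ observables and $m$ thresholds, Threshold Search asks for an observable whose expectation is within $\epsilon$ of exceeding its threshold. We show that the offline problem can be solved with failure probability $\delta$ using $O(\log(m/\delta)/\epsilon^2)$ copies, which is optimal. The coefficient of $(\ln m)/\epsilon^2$ can be brought arbitrarily close to its classical value $1/2$. More generally, $O((\log(m/\delta)+\log^2 k)/\epsilon^2)$ copies suffice to find $k$ such observables. Thus, up to a constant factor, $2^{\sqrt{\log m}}$ of them cost no more than one. Deciding whether $k$ of them exist takes $O((\log m)/\epsilon^2)$ copies at constant confidence, for every $k$. None of these bounds depends on the dimension.

## 1 Introduction

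Suppose we can sample from an unknown distribution and want to know which of $m$ given events are likely. A single batch of $O(\log(m/\delta)/\epsilon^2)$ samples determines all $m$ probabilities to within $\epsilon$, except with probability $\delta$. High confidence therefore has an additive cost, and reporting many likely events is as cheap as reporting one.

Neither conclusion is automatic for a quantum state $\rho$. The usual way to raise confidence is to repeat an algorithm on fresh copies, which multiplies its cost by $\log(1/\delta)$. Also, finding one likely event disturbs the copies needed to find the next.

The task of finding one likely event goes back to Aaronson [Aar16, Aar20]. Bădescu and O'Donnell [BO24] named it Threshold Search and solved it with
$$O\big((\log^2 m+\log(1/\delta))\log(1/\delta)/\epsilon^2\big)$$
copies; see [BB22] for another proof of the $\log^2m$ bound. Chen, O'Donnell, Pelecanos and Wright [COPW26] reduced the cost to $O((\log m)/\epsilon^2)$ for constant $\delta$. Repetition then gives $O(\log m\cdot\log(1/\delta)/\epsilon^2)$. Their method finds $k$ events with a further factor of $\sqrt k$.

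Alternatively, one can estimate all $m$ expectations. Jeronimo, Huang and Liu [JHL26], and independently Grewal, Pelecanos, Spilecki, Tang and Wright [GPSTW26], do this with $O(\log m\cdot\log(m/\delta)/\epsilon^2)$ copies.

Each of these bounds is at least of order $(\log^2m)/\epsilon^2$ when $\delta=1/m$, or when $k\ge\log^2m$ events are wanted.

### 1.1 Our work

#### 1.1.1 Threshold Search

We study the following problem. The case $k=1$ is the problem of [BO24].

**Quantum $k$-Threshold Search problem.** *The input consists of:*

1. *integers $m\ge2$ and $1\le k\le m$, and parameters $0<\epsilon,\delta<\frac12$;*
2. *copies of an unknown $d$-dimensional state $\rho$;*
3. *observables $0\le A_1,\dots,A_m\le\mathbb 1$ and thresholds $\theta_1,\dots,\theta_m\in[0,1]$.*

*The output is one of the following, and must be correct except with probability $\delta$:*

- *a set of $k$ indices $j$, each satisfying $\operatorname{tr}(\rho A_j)>\theta_j-\epsilon$;*
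- *the statement "fewer than $k$ indices $i$ satisfy $\operatorname{tr}(\rho A_i)>\theta_i$".*

**Theorem 1.1.** *The $k$-Threshold Search problem can be solved using*
$$n=O\!\left(\frac{\log(m/\delta)+\log^2k}{\epsilon^2}\right)$$
*copies of $\rho$.*

For a single output we also determine the leading constant.

**Theorem 1.2.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that $1$-Threshold Search can be solved using at most*
$$\frac{(1+\alpha)\ln m+C_\alpha\ln(1/\delta)}{2\epsilon^2}$$
*copies of $\rho$.*

A standard classical lower bound (Proposition 5.1) shows that Theorem 1.1 is optimal when $k\le m/2$, $\delta\le\frac14$ and $\log^2k=O(\log(m/\delta))$. It also shows that the constant $1/2$ in Theorem 1.2 cannot be lowered. For example, with $\delta=1/m$ and any $k\le2^{\sqrt{\log m}}$, the cost falls from $O((\log^2m)/\epsilon^2)$ to $\Theta((\log m)/\epsilon^2)$.

If the indices need not be named, the dependence on $k$ disappears. The next result, proved in Appendix A, extends the quantum OR test [HLM17, Aar20, BO24] to every counting threshold, including majority.

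**Theorem 1.3.** *For every $k$, using $O(\log m\cdot\log(1/\delta)/\epsilon^2)$ copies, one can output one of the following statements so that it is true except with probability $\delta$:*

- *"at least $k$ indices satisfy $\operatorname{tr}(\rho A_j)>\theta_j-\epsilon$";*
- *"fewer than $k$ indices satisfy $\operatorname{tr}(\rho A_i)>\theta_i$".*

These results concern copy complexity only. Our measurements come from a minimax argument and need all the observables in advance, whereas the main algorithms of [BO24, COPW26] work online. We do not improve the online bounds, or the bounds for estimating all $m$ expectations.

#### 1.1.2 Confidence amplification

The first ingredient raises any constant success probability to $1-\delta$, at essentially additive cost. It applies to algorithms that tolerate a few defective copies. Informally, an *$(n,w)$-source* for $\rho$ is a symmetric state of $n$ registers, all but at most $w$ of which hold $\rho$; see Section 2.3.

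Write $\mu_j(\rho)=\operatorname{tr}(\rho A_j)-\theta_j$ for the *margin* of $j$. Call $\rho$ *rich* if at least $k$ of its margins are nonnegative.

**Theorem 1.4.** *For every $0<\gamma\le\frac12$ there is a constant $C_\gamma$ with the following property. Let $t\in\mathbb R$ and $n\ge C_\gamma(\log(1/\delta)+\log^2(2k))/\epsilon^2$. Suppose a measurement reads at most $(1-\gamma)n$ registers. Suppose that on every $(n,\gamma\epsilon^2n)$-source for a rich state, with probability at least $\gamma$, it outputs $k$ indices of margin at least $t$.*

*Then there is a measurement on at most $(1+\gamma)n$ copies that either outputs $k$ indices or abstains. For every $\rho$, except with probability $\delta$, all indices it outputs have margin greater than $t-\gamma\epsilon$, and it does not abstain if $\rho$ is rich.*

The proof averages the measurement over permutations of the copies, then renormalizes it by one step of the Newton–Schulz iteration for the inverse square root. This roughly squares the probability of abstaining. A few spare copies keep the answers reliable, and the total number of spare copies over all steps is small.

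#### 1.1.3 Finding many indices, and top-$k$ selection

The second ingredient is the integral pretty good measurement, analyzed through the chain rule for mutual information. We take this method from [COPW26, Appendix A], [JHL26] and [GPSTW26], and reprove what we need because our inputs are not product states.

That measurement may miss a small constant fraction of the above-threshold indices, whereas we need a full set of $k$. We show that the expected number it misses is controlled by the number of indices lying *slightly below* the threshold. Those indices are also acceptable answers, and enough of them are found to make up the loss. This yields a shortlist of at most $2k$ candidates. The $\log^2k$ term pays for removing the bad ones.

One consequence is a selection algorithm that needs no thresholds.

**Corollary 1.5.** *Let $v$ be the $k$th largest of the values $\operatorname{tr}(\rho A_i)$. With $O((\log(m/\delta)+\log^2k)/\epsilon^2)$ copies, one can find $k$ indices with $\operatorname{tr}(\rho A_j)\ge v-\epsilon$, except with probability $\delta$.*

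## 2 Preliminaries

### 2.1 Classical probability

Let $\mathrm{kl}(r,s)$ be the relative entropy, in nats, between Bernoulli distributions of means $r$ and $s$. It is jointly convex and satisfies
$$\mathrm{kl}(r,s)\ge2(r-s)^2,\qquad \mathrm{kl}(r,s)\ge r\ln(1/s)-\ln2.\tag{1}$$

The usual tail bounds hold for sampling without replacement [Hoe63]. If $Z$ counts the ones in a uniformly random $h$-subset of a fixed bit string, and $\nu=\mathbf E Z$, then
$$\mathbf P[\pm(Z-\nu)\ge ah]\le e^{-2ha^2},\quad \mathbf P[Z\le\nu-b]\le e^{-b^2/(2\nu)},\quad \mathbf P[Z\ge\nu+b]\le e^{-b^2/(2\nu+b)}.\tag{2}$$

**Lemma 2.1.** *Let $U,V$ be disjoint sets of size at least $h$, and consider exchangeable random bits indexed by $U\cup V$. The probability that their mean on $U$ exceeds their mean on $V$ by at least $a>0$ is at most $2e^{-ha^2/2}$.*

*Proof.* Condition on the overall mean. Either the mean on $U$ is at least $a/2$ above it, or the mean on $V$ is at least $a/2$ below it. Apply (2). ∎

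### 2.2 Events and scores

An *event* is an operator $0\le T\le\mathbb 1$. To *score* index $j$ on a set of copies, measure $(\mathbb 1-A_j,A_j)$ on each copy, take the fraction of outcomes $A_j$, and subtract $\theta_j$. The score is the empirical version of the margin $\mu_j$.

We write $D(\sigma\|\tau)=\operatorname{tr}\sigma(\ln\sigma-\ln\tau)$, also for unnormalized positive operators. We will use the data-processing inequality for $D$, and the fact that inversion reverses the order of positive definite operators.

### 2.3 Sources

The following notion is a form of Renner's almost-i.i.d. states [Ren07]. Its defects are the excitations used in [COPW26].

A *register* is a copy of $\mathbb C^d\otimes\mathbb C^d$. Algorithms act only on the first factor of each register; the second is there for the analysis. A state of $n$ registers is *symmetric* if it is supported on the vectors fixed by every permutation of the registers.

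Fix a purification $\psi_\rho$ of each $\rho$. When a register is measured with $(|\psi_\rho\rangle\langle\psi_\rho|,\mathbb 1-|\psi_\rho\rangle\langle\psi_\rho|)$, call the second outcome a *defect*. An *$(n,w)$-source for $\rho$* is a symmetric state of $n$ registers that has at most $w$ defects with certainty. In particular, $\psi_\rho^{\otimes n}$ is an $(n,0)$-source.

**Lemma 2.2.** *Consider an $(n,w)$-source for $\rho$.*

*(a) If $u$ registers are measured or discarded, then conditioned on any outcome, the others form an $(n-u,w)$-source for $\rho$.*

*(b) Suppose $w\le\kappa^2(n-\ell)$. The score $\hat\mu$ of $j$ on $\ell$ registers satisfies, for either sign and every $a>0$,*
$$\mathbf P[\pm(\hat\mu-\mu_j(\rho))\ge\kappa+a]\le e^{-2\ell a^2}.$$

*Proof.* The remaining registers are symmetric and have at most $w$ defects. Both are support conditions, so they survive conditioning. This proves (a).

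A single register of an $(n',w)$-source is defective with probability at most $w/n'$. It is therefore within trace distance $\sqrt{w/n'}$ of $\psi_\rho$. By (a), each bit obtained in scoring has conditional mean within $\kappa$ of $\operatorname{tr}(\rho A_j)$, given the earlier bits. The Azuma–Hoeffding inequality gives (b). ∎

### 2.4 Minimax and the integral pretty good measurement

We pass from average-case to worst-case guarantees as in [HW12, JHL26, GPSTW26].

**Lemma 2.3.** *Consider a family of instances, each specifying a state on a fixed finite-dimensional space and the correct answers in a fixed finite set. Suppose that for every finitely supported prior, some measurement is correct with probability at least $c$. Then a single measurement is correct with probability at least $c$ on every instance.*

*Proof.* The measurements form a compact convex set, on which each success probability is linear. The minimax theorem gives the claim for each finite subfamily. Compactness gives it for the whole family. ∎

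For $\tau\ge0$ and $X$ supported within the support of $\tau$, define
$$\mathcal D_\tau(X)=\int_0^\infty(\tau+s)^{-1}X(\tau+s)^{-1}\,ds.$$
This linear map preserves positivity and satisfies $\operatorname{tr}(Y\mathcal D_\tau(X))=\operatorname{tr}(X\mathcal D_\tau(Y))$. It sends $\tau$ to the projector onto its support.

Lieb's triple matrix inequality [Lie73] states that, for positive definite $\sigma,\tau,X$,
$$\operatorname{tr}\exp(\ln\sigma-\ln\tau+\ln X)\le\operatorname{tr}(\sigma\mathcal D_\tau(X)).\tag{3}$$

Both parts of the next lemma are known. The first is a bound of Barnum–Knill type [BK02].

**Lemma 2.4.** *Let $\tau=\tau_0+\tau_1$ be a state, with $\tau_0,\tau_1\ge0$.*

*(a) For every event $T$,*
$$\operatorname{tr}(\tau_1\mathcal D_\tau(\tau_0))\le\operatorname{tr}(\tau_1(\mathbb 1-T))+\operatorname{tr}(\tau_0T).$$

*(b) Let $\sigma=\sigma_0+\sigma_1$ be a state, with each $\sigma_i\ge0$ supported within the support of $\tau_i$. Then*
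$$D(\sigma_0\|\tau_0)+D(\sigma_1\|\tau_1)-D(\sigma\|\tau)\ge\mathrm{kl}\big(\operatorname{tr}\sigma_1,\ \operatorname{tr}(\sigma\mathcal D_\tau(\tau_1))\big).$$

*Proof.* Compress all operators to the support of $\tau$.

(a) In an eigenbasis of $\tau$, the map $\mathcal D_\tau$ divides entry $(a,b)$ by the logarithmic mean of the eigenvalues $\lambda_a,\lambda_b$. That mean is at most their arithmetic mean. Completing the square in each entry gives
$$\operatorname{tr}(\tau_1\mathcal D_\tau(\tau_1))\ge\sum_{a,b}\frac{2|(\tau_1)_{ab}|^2}{\lambda_a+\lambda_b}\ge2\operatorname{tr}(\tau_1T)-\operatorname{tr}(\tau T^2).$$
Use $T^2\le T$ and subtract from $\operatorname{tr}\tau_1$.

(b) By continuity, assume all operators are positive definite. Put $H_i=\ln\sigma-\ln\tau+\ln\tau_i$. The left side equals $\sum_iD(\sigma_i\|e^{H_i})$. By data processing, this is at least $\sum_i(\operatorname{tr}\sigma_i)\ln(\operatorname{tr}\sigma_i/\operatorname{tr}e^{H_i})$. Now apply (3). ∎

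## 3 Confidence amplification

In this section we prove Theorem 1.4. We first define the two properties that the proof maintains.

A *selector* on $n$ registers is a family of positive operators $(M_y)$, indexed by the $k$-subsets $y\subseteq[m]$, with $\sum_yM_y\le\mathbb 1$. On the remaining outcome it abstains.

The *$(\ell,t)$-audit* of a selector is the following experiment. Run the selector. If it outputs $y$, choose $j\in y$ uniformly and score $j$ on $\ell$ further registers. The audit *fails* if a set is output and this score is less than $t$.

A selector is:

- *$(w,\beta)$-complete* if it abstains with probability at most $\beta$ on every $(n,w)$-source for a rich state;
- *$(\ell,t,\xi)$-sound* if its $(\ell,t)$-audit fails with probability at most $\xi$ on every symmetric state of $n+\ell$ registers.

Soundness refers to further registers rather than to the true margins. This keeps the bias $\kappa$ of Lemma 2.2 from being charged at every step.

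Our first lemma trades a little completeness for better soundness.

**Lemma 3.1.** *Let $M$ be a selector on $n$ registers, and fix $\ell\ge1$, $t\in\mathbb R$, $a>0$ and $\Gamma\ge1$. There is a selector $M^+$ on $n+4\ell$ registers with the following properties.*

*(a) It is $(\ell,\ t-a,\ \Gamma^{-4}+8e^{-\ell a^2/2})$-sound.*

*(b) On every symmetric state, and for every $y$,*
$$\mathbf P[M^+\text{ outputs }y]\ge\mathbf P[M\text{ outputs }y]-4\Gamma k\,\mathbf P[M\text{ outputs }y\text{ and its }(\ell,t)\text{-audit fails}].$$

*Proof.* Let $L_j$ be the event that the score of $j$ on a block of $\ell$ registers is less than $t$. Set
$$V_y=\Big(\mathbb 1+\Gamma\sum_{j\in y}L_j\Big)^{-1},\qquad M_y^+=M_y\otimes V_y^{\otimes4}.$$
Use a superscript $(b)$ for an operator acting on the $b$th block. Part (b) follows from
$$\mathbb 1-V_y^{\otimes4}\le\sum_{b=1}^4(\mathbb 1-V_y)^{(b)}\le\Gamma\sum_{b=1}^4\sum_{j\in y}L_j^{(b)}.$$

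For (a), each $j\in y$ satisfies $V_y\le(\mathbb 1+\Gamma L_j)^{-1}\le(\mathbb 1-L_j)+L_j/\Gamma$. Expanding the fourth tensor power gives
$$V_y^{\otimes4}\le\Gamma^{-4}\mathbb 1+\sum_{b=1}^4(\mathbb 1-L_j)^{(b)}.$$
Consider running $M$, choosing $j\in y$, and scoring $j$ on the four blocks and on the audit block. By the last display, the audit of $M^+$ fails with probability at most
$$\Gamma^{-4}+\sum_{b=1}^4\mathbf P[\text{block }b\text{ scores at least }t\text{ and the audit block scores below }t-a].$$
Given $(y,j)$, the bits in the five blocks are exchangeable. Lemma 2.1 finishes the proof. ∎

Next we study operators averaged over permutations. Let $N=n+\ell$, and let $X$ act on the first $n$ registers. For a permutation $\pi$ of the first $N$ registers, let $X_\pi$ be the corresponding conjugate of $X$. Let $U_\pi\subseteq[N]$ be the image of the $\ell$ registers that $X$ does not act on. Put $\overline X=\mathbf E_\pi X_\pi$, with $\pi$ uniform.

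**Lemma 3.2.** *Suppose $\|X\|\le1$. Let $v$ be a unit vector on at least $N$ registers, and let $(F_z)$ be positive operators with $\sum_zF_z\le\mathbb 1$. Suppose certain pairs $(z,U)$ are designated typical, and that:*

1. *for every $z$, the pair $(z,U_\pi)$ is atypical with probability at most $\zeta$ over $\pi$;*
2. *for every $\pi$, we have $\sum_{z:\,(z,U_\pi)\text{ typical}}\|\sqrt{F_z}X_\pi v\|^2\le\zeta$.*

*Then $\sum_z\|\sqrt{F_z}\,\overline Xv\|^2\le4\zeta$.*

*Proof.* Split the vector $\bigoplus_z\mathbf E_\pi\sqrt{F_z}X_\pi v$ into its typical and atypical terms. The typical part has norm at most $\sqrt\zeta$, by condition 2 and the triangle inequality. By condition 1 and Cauchy–Schwarz, the atypical part has squared norm at most
$$\sum_z\zeta\,\mathbf E_\pi\|\sqrt{F_z}X_\pi v\|^2\le\zeta.\qquad∎$$

The following lemma is the main step.

**Lemma 3.3.** *Let $M$ be a $(w,\beta)$-complete, $(\ell,t,\xi)$-sound selector on $n$ registers. Let $N=n+\ell$ and $0<a,\lambda<1$, and put*
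$$\zeta=\exp\!\Big(-\frac{\lambda^2w\ell}{10N}\Big)+2\exp\!\Big(-\frac{a^2\ell^2}{8N}\Big).$$
*There is a selector $M'$ on $N$ registers that is $((1-\lambda)w,\ \beta^2+4\zeta)$-complete, and is $(\ell',\ t-2a,\ 3\xi+9\zeta)$-sound for every $\ell'\ge\ell$.*

*Proof.* Let $E=\mathbb 1-\sum_yM_y$, and define
$$G=\mathbb 1+\tfrac12\overline E,\qquad M_y'=G\,\overline{M_y}\,G.$$
Then
$$\mathbb 1-\sum_yM_y'=\mathbb 1-G(\mathbb 1-\overline E)G=\tfrac34\overline E^{\,2}+\tfrac14\overline E^{\,3}.$$
This operator lies between $0$ and $\overline E^{\,2}$, so $M'$ is a selector. By linearity, it suffices to check both properties on pure states.

**Completeness.** Let $v$ be an $(N,(1-\lambda)w)$-source for a rich state. Let $P$ project onto the symmetric vectors with at most $w$ defects. Completeness of $M$ and Lemma 2.2(a) give $0\le P\overline EP\le\beta P$. Hence $\|P\overline Ev\|\le\beta$.

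The vector $\overline Ev$ is symmetric, so $\|(\mathbb 1-P)\overline Ev\|^2$ is its weight on defect patterns $z\in\{0,1\}^N$ with more than $w$ defects. Apply Lemma 3.2 to the projectors onto these patterns. Put $\nu=w\ell/N$, and call $(z,U)$ typical if $z$ has more than $(1-\lambda/2)\nu$ defects in $U$.

By (2), condition 1 holds with bound $e^{-\lambda^2\nu/8}$.

For condition 2, consider the projector onto having more than $(1-\lambda/2)\nu$ defects in $U_\pi$. It commutes with $E_\pi$, so its weight in $E_\pi v$ is at most its weight in $v$. The defects of $v$ are exchangeable and number at most $(1-\lambda)w$. By (2), that weight is at most $e^{-\lambda^2\nu/10}$.

Thus $M'$ abstains with probability at most $\|\overline Ev\|^2\le\beta^2+4\zeta$.

**Soundness.** Let $v$ be a symmetric unit vector on $N+\ell'$ registers. Write $R=\{n+1,\dots,N\}$, and let $R'$ be the last $\ell'$ registers. Let $L_y'$ be the event that a uniformly chosen $j\in y$ scores below $t-2a$ on $R'$. With $F=\sum_y\overline{M_y}\otimes L_y'$, the audit of $M'$ fails with probability $\|\sqrt F\,Gv\|^2$. We claim that
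$$\|\sqrt F\,\overline Xv\|^2\le\xi+4\zeta\qquad\text{for }X\in\{\mathbb 1,E\}.\tag{4}$$
Given (4), the triangle inequality bounds the failure probability by $\frac94(\xi+4\zeta)\le3\xi+9\zeta$.

The vector $\overline Xv$ has norm at most $1$ and is fixed by permutations of the first $N$ registers. We may therefore replace $\overline{M_y}$ by $M_y$ in (4). Refine the resulting measurement by also scoring $j$ on $R$. Its record $z$ consists of $y$, $j$ and all the bits obtained on $R\cup R'$.

Records that score below $t$ on $R$ have total weight at most $\xi$, by soundness of $M$. The other records counted in (4) score at least $t$ on $R$ and below $t-2a$ on $R'$. Apply Lemma 3.2 to these records. Put $h=\ell^2/(2N)$, and call $(z,U)$ typical if $|U\cap R|\ge h$ and the recorded score on $U\cap R$ is at least $t-a$.

The expected size of $U_\pi\cap R$ is $2h$. Given its size, it is a uniformly random subset of $R$. So by (2), condition 1 holds with bound $e^{-h/4}+e^{-2ha^2}\le\zeta$.

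For condition 2, fix $\pi$ with $|U_\pi\cap R|\ge h$; otherwise no pair is typical. The vector $X_\pi v$ is fixed by permutations of $(U_\pi\cap R)\cup R'$, and $M_y$ does not act on those registers. Their bits are therefore exchangeable given $(y,j)$. In a typical record, the mean on $U_\pi\cap R$ exceeds the mean on $R'$ by at least $a$. Lemma 2.1 bounds the weight of such records by $2e^{-ha^2/2}\le\zeta$. This proves (4). ∎

We now alternate Lemmas 3.3 and 3.1.

*Proof of Theorem 1.4.* Implied constants in this proof may depend on $\gamma$.

**Parameters.** Put $W=\epsilon^2n$ and $w_0=\gamma^3W/32$. For $i\ge0$, define
$$\beta_i=(1-\gamma/2)^{(3/2)^i},\qquad \xi_i=\Big(\frac{\gamma\beta_i^2}{200k}\Big)^2,\qquad \lambda_i=\Big(\frac{2560\ln(1/\xi_i)}{\gamma^3W}\Big)^{1/4},$$
and let $\ell_i=\lceil\lambda_in\rceil$ and $a_i=\lambda_i\epsilon$. The sequence $\ell_i$ is nondecreasing, and $\ell_i\le2\lambda_in$. Also
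$$\beta_{i+1}\ge(1+\gamma/4)\beta_i^2,\qquad \xi_i^2\le\xi_{i+1}/2.\tag{5}$$

Let $I$ be the first index with $\beta_I\le\delta/2$, and let $\Lambda=\sum_{i\le I}\lambda_i$. We have
$$\ln(1/\xi_i)=2\ln(200k/\gamma)+4\ln(1/\beta_i).$$
The second summand grows geometrically, up to $O(\log(1/\delta))$. It is smaller than the first for only $O(1+\log\log(3k))$ indices. Consequently
$$\Lambda=O\!\left(\frac{\log^{1/2}(2k)+\log^{1/4}(1/\delta)}{W^{1/4}}\right).$$
Choose $C_\gamma$ large enough that $\Lambda\le\gamma/100$.

The construction below uses at most $n+5\sum_{i\le I}\ell_i\le(1+\gamma)n$ registers. Its defect allowance never falls below $(1-\Lambda)w_0\ge w_0/2$. Hence each exponential in Lemmas 3.1 and 3.3, evaluated at $(\ell_i,a_i,\lambda_i)$, is at most $\exp(-\gamma^3\lambda_i^4W/1280)=\xi_i^2$. In particular,
$$\zeta\le\xi_i/16,\qquad e^{-\ell_ia_i^2/2}\le\xi_i/16.\tag{6}$$

**The initial selector.** Run the given measurement on an $(n,w_0)$-source for a rich state. With probability at least $\gamma$, it outputs a set whose margins are all at least $t$. Condition on such an output. At least $\gamma n$ registers remain and $\ell_0\le\gamma n/50$, so Lemma 2.2 applies with $\kappa=\gamma\epsilon/4$. The $(\ell_0,t-\kappa-a_0)$-audit therefore fails with conditional probability at most $\xi_0$.

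Apply Lemma 3.1 to this audit, with $a=a_0$ and $\Gamma=\xi_0^{-1/2}$. The resulting selector outputs a set with probability at least $\gamma-4k\sqrt{\xi_0}\ge\gamma/2$. Pad it with unused registers so that it acts on $n$ registers. It is then $(w_0,\beta_0)$-complete and $(\ell_0,t_0,\xi_0)$-sound, where $t_0=t-\gamma\epsilon/4-2a_0$.

**The inductive step.** Suppose $i<I$ and we have a $(w_i,\beta_i)$-complete, $(\ell_i,t_i,\xi_i)$-sound selector. Put $w_{i+1}=(1-\lambda_i)w_i$. Lemma 3.3 and (6) give a selector that is $(w_{i+1},\beta_i^2+\xi_i)$-complete and $(\ell_{i+1},t_i-2a_i,4\xi_i)$-sound.

Apply Lemma 3.1 to it, at level $t_i-2a_i$, with $\ell_{i+1}$, $a_{i+1}$ and $\Gamma=\xi_i^{-1/2}$. By (5) and (6), the result is $(\ell_{i+1},t_{i+1},\xi_{i+1})$-sound, where $t_{i+1}=t_i-2a_i-a_{i+1}$. On sources for rich states with at most $w_{i+1}$ defects, it abstains with probability at most
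$$\beta_i^2+\xi_i+16k\sqrt{\xi_i}\le(1+17\gamma/200)\beta_i^2\le\beta_{i+1}.$$

**Conclusion.** Run the $I$th selector on independent copies of any state $\rho$. If $\rho$ is rich, it abstains with probability at most $\delta/2$.

If its output contains an index of margin at most $t_I-a_I$, the audit picks that index with probability $1/k$, and then fails with probability at least $1/2$. Such outputs therefore have probability at most $2k\xi_I\le\delta/2$. Finally,
$$t_I-a_I\ge t-\gamma\epsilon/4-5\Lambda\epsilon\ge t-\gamma\epsilon.\qquad∎$$

## 4 Threshold Search

By Theorem 1.4, it is enough to succeed with constant probability on sources for rich states. When the amplified measurement abstains, we output the statement that fewer than $k$ indices exceed their thresholds.

### 4.1 The resampling measurement

Let $x$ be drawn from a finitely supported prior $p$. Each $x$ specifies a state $\rho_x$ and an $(n,w)$-source for it. Abbreviate $\mu_j(\rho_x)$ to $\mu_j(x)$. Let $\omega_x^{u}$ be the state of the accessible factors of the first $u$ registers, and let $\tau^u=\sum_xp_x\omega_x^u$.

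The *resampling measurement* has integer parameters $(u_0,\ell,R)$. It chooses $u$ uniformly from $\{u_0+i\ell:0\le i<R\}$ and measures with the operators
$$\mathcal D_{\tau^u}(p_{x'}\omega_{x'}^u),$$
completed arbitrarily off the support of $\tau^u$. We call its outcome $x'$.

A *claim* is a statement of the form "$\mu_j\ge t$" or "$-\mu_j\ge t$". It *holds with slack $b$* if $\mu_j>t-b$, respectively $-\mu_j>t-b$.

**Lemma 4.1.** *Suppose $w\le\kappa^2(n-u_0-R\ell)$, and let $a,b>0$.*

*(a) The pairs $(x,x')$ and $(x',x)$ have the same distribution.*

*(b) Let $J$ be a claim that is true for $x$. Suppose it is chosen using only $x$ and independent randomness, and takes at most $Q$ values. Let $h$ be the probability that $J$ holds for $x'$ with slack $a+b+2\kappa$. Then there are $r,s\in[0,1]$ with*
$$r\ge1-e^{-2\ell a^2},\qquad s\le h+e^{-2\ell b^2},\qquad \mathrm{kl}(r,s)\le\frac{\ln Q}{R}.$$

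*(c) For every $j$ and $t$,*
$$\mathbf P[\mu_j(x)\ge t>\mu_j(x')]\le\mathbf P[|\mu_j(x)-t|<\kappa+a]+e^{-2u_0a^2}.$$

*Proof.* (a) Given $u$, the probability of $(x,x')$ is $p_xp_{x'}\operatorname{tr}(\omega_x^u\mathcal D_{\tau^u}(\omega_{x'}^u))$, which is symmetric.

(b) Let $\sigma_c^u=\mathbf E[\omega_x^u\mid J=c]$. The Holevo quantity $\mathbf E_JD(\sigma_J^u\|\tau^u)$ lies in $[0,\ln Q]$. Telescoping gives
$$\mathbf E_{u,J}\big[D(\sigma_J^{u+\ell}\|\tau^{u+\ell})-D(\sigma_J^u\|\tau^u)\big]\le\frac{\ln Q}{R}.\tag{7}$$

Fix $u$ and a value $c$ of $J$, say "$\pm\mu_j\ge t$". On registers $u+1,\dots,u+\ell$, test whether the score of $j$, taken with the same sign, is at least $t-\kappa-a$. This splits $\omega_x^u$ as $\omega_{x,0}+\omega_{x,1}$, where $1$ denotes passing. It splits $\sigma_c^u=\sigma_0+\sigma_1$ and $\tau^u=\tau_0+\tau_1$ accordingly.

By data processing and Lemma 2.4(b), the bracket in (7) is at least $\mathrm{kl}(r_{u,c},s_{u,c})$, where
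$$r_{u,c}=\operatorname{tr}\sigma_1,\qquad s_{u,c}=\operatorname{tr}(\sigma_c^u\mathcal D_{\tau^u}(\tau_1)).$$
Since $J$ is true for $x$, Lemma 2.2 gives $r_{u,c}\ge1-e^{-2\ell a^2}$.

Let $H$ be the set of $x$ for which $c$ holds with slack $a+b+2\kappa$. For $x\notin H$, Lemma 2.2 shows that the test passes with probability at most $e^{-2\ell b^2}$, even after conditioning on any event on the first $u$ registers. Equivalently, $\omega_{x,1}\le e^{-2\ell b^2}\omega_x^u$. Therefore
$$\tau_1\le\sum_{x\in H}p_x\omega_x^u+e^{-2\ell b^2}\tau^u.$$
Since $\mathcal D_{\tau^u}$ preserves positivity, $s_{u,c}\le\mathbf P[x'\in H\mid u,J=c]+e^{-2\ell b^2}$. Average over $u$ and $c$, and use the joint convexity of $\mathrm{kl}$.

(c) For each $u$, apply Lemma 2.4(a) with $\tau_1=\sum_{x:\mu_j(x)\ge t}p_x\omega_x^u$. Take $T$ to be the event that $j$ scores at least $t$ on the first $u_0$ registers. When $|\mu_j(x)-t|\ge\kappa+a$, this test errs with probability at most $e^{-2u_0a^2}$, by Lemma 2.2. (If $u_0=0$, the bound is trivial.) ∎

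### 4.2 One index (proof of Theorem 1.2)

We may assume $\alpha\le1$. Take
$$n=\left\lceil\frac{(1+\alpha/3)\ln m+C\ln(1/\delta)}{2\epsilon^2}\right\rceil,$$
where $C$ is sufficiently large in terms of $\alpha$. Choose $0<\nu\le\alpha/10$ so small that
$$q:=\frac1{(1+\alpha/3)(1-2\nu)}<(1-4\nu)^2.$$
Then choose $B_0$ so large that, for all $B\ge B_0$,
$$\frac{2qB+\ln2}{1-e^{-2\nu^2B}}\le2(1-4\nu)^2B-\ln2.\tag{8}$$

Set $\ell=\lceil B_0/\epsilon^2\rceil$, $B=\ell\epsilon^2$, $u_0=0$ and $R=\lfloor(1-\nu)n/\ell\rfloor$. For large $C$ we have $R\ge(1-2\nu)n/\ell$, and hence $(\ln m)/R\le2qB$.

Consider a finitely supported prior on $(n,\nu^3\epsilon^2n)$-sources for rich states. Let $j(x)$ be the first index with $\mu_j(x)\ge0$. Apply Lemma 4.1(b) to the claim "$\mu_{j(x)}\ge0$", with $\kappa=a=\nu\epsilon$ and $b=(1-4\nu)\epsilon$. By (1) and (8), we have $s\ge2e^{-2\ell b^2}$. Therefore
$$\mathbf P[\mu_{j(x)}(x')>-(1-\nu)\epsilon]\ge e^{-2\ell b^2}\ge e^{-2(B_0+1)}.$$

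By Lemma 4.1(a), the output $j(x')$ has true margin greater than $-(1-\nu)\epsilon$ with the same probability. Lemma 2.3 makes this a worst-case guarantee.

Now apply Theorem 1.4 with $t=-(1-\nu)\epsilon$ and $\gamma=\min\{\nu^3,e^{-2(B_0+1)}\}$. It solves $1$-Threshold Search with at most $(1+\gamma)n$ copies. Since $(1+\gamma)(1+\alpha/3)\le1+\alpha$, the theorem follows. ∎

### 4.3 Many indices (proof of Theorem 1.1)

Fix
$$\eta=10^{-7},\qquad\Delta=\epsilon/14,\qquad\kappa=\eta\Delta/4.$$
The input is an $(n,w)$-source with $w=\kappa^2n/2$. The algorithm has three stages:

1. Roughly count the indices lying slightly below the threshold.
2. Use this count to choose a measurement that produces at most $2k$ candidates.
3. Remove the candidates whose margins are too low.

Each stage reads a fixed number of fresh registers, and together they will read at most $n/2$. By Lemma 2.2(a), each measurement receives a source, whatever the earlier outcomes were. The hypotheses on $w$ in Lemmas 2.2(b) and 4.1 then hold with the value of $\kappa$ above. We design each measurement for the number of registers remaining when it is applied.

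We will use Lemma 4.1 in the following form.

**Corollary 4.2.** *For each $Q\ge2$ there is a resampling measurement on $O((\log Q)/\epsilon^2)$ registers with the following properties.*

*(a) Any claim $J$ as in Lemma 4.1(b) holds for $x'$ with slack $\Delta$, except with probability $\eta$.*

*(b) For every $j$ and $t$,*
$$\mathbf P[\mu_j(x)\ge t,\ \mu_j(x')\le t-\Delta]\le\eta\,\mathbf P[t-\Delta<\mu_j(x)<t]+\eta/Q.$$

*Proof.* Take $a=b=\kappa$ and
$$\ell=\Big\lceil\frac{\ln(4/\eta)}{2\kappa^2}\Big\rceil,\qquad R=\Big\lceil\frac{2\ln Q}{\eta^2}\Big\rceil,\qquad u_0=\Big\lceil\frac{\ln(Q/\eta)}{2\kappa^2}\Big\rceil.$$
Lemma 4.1(b) and (1) give $1-h\le2e^{-2\ell\kappa^2}+\sqrt{(\ln Q)/(2R)}\le\eta$. As $4\kappa\le\Delta$, this proves (a).

For (b), divide $(t-\Delta,t)$ into $1/\eta$ intervals of length $4\kappa$. The event in (b) implies $\mu_j(x)\ge t'>\mu_j(x')$ for the midpoint $t'$ of every interval. Average Lemma 4.1(c) over the midpoints. ∎

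For the first stage, define
$$e_0(\rho)=\#\{j:-2\Delta<\mu_j(\rho)<-\Delta\},\qquad e_1(\rho)=\#\{j:-3\Delta\le\mu_j(\rho)<0\}.$$
Say that a number $z\ge\frac12$ is *calibrated* for $\rho$ if
$$e_0(\rho)/200\le z\le100(e_1(\rho)+1).$$
We find such a number by measuring a sum of amplified events, as in the OR test of [BO24, Appendix A].

**Lemma 4.3.** *Using $O((\log m)/\epsilon^2)$ registers, one can find a calibrated $z$ with probability at least $0.98$.*

*Proof.* Use a block long enough that each score differs from its margin by less than $\Delta/2$, except with probability $1/(2m)$. Let $T_j$ be the event that the score of $j$ on this block lies in $[-5\Delta/2,-\Delta/2]$. Measure the observable $\frac12\mathbb 1+\sum_jT_j$, and call the result $z$. Then $\mathbf Ez\le e_1+1$.

Suppose $e_0>0$, and let $S$ be the sum of $T_j$ over the indices counted by $e_0$. We have $0\le S\le e_0\mathbb 1$, and the expectation of $\mathbb 1-S/e_0$ is at most $1/(2m)$. Moreover,
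$$\Big(\tfrac12\mathbb 1+\sum_jT_j\Big)^{-1}\le\big(\tfrac12\mathbb 1+S\big)^{-1}\le\frac{\mathbb 1}{e_0}+2\Big(\mathbb 1-\frac S{e_0}\Big).$$
The last step bounds a convex function by its chord on $[0,e_0]$. Hence $\mathbf E[e_0/z]\le2$, which is also true when $e_0=0$. Apply Markov's inequality to $z$ and to $e_0/z$. ∎

The next lemma shows that the indices slightly below the threshold make up for the missed ones.

**Lemma 4.4.** *Suppose $z$ is calibrated for every state in the support of the prior. Apply Corollary 4.2 with $Q=m+1$, and let*
$$K(x,x')=\{j:\mu_j(x)\ge-3\Delta,\ \mu_j(x')>-4\Delta\}.$$
*Then $\mathbf P[\rho_x\text{ is rich and }|K(x,x')|<k]\le0.01$.*

*Proof.* Call $j$ *missed* if $\mu_j(x')\le-4\Delta$. Let $X$ count the missed indices with $\mu_j(x)\ge0$. Let $Y$ count the missed indices among the $e_1=e_1(\rho_x)$ indices with $-3\Delta\le\mu_j(x)<0$.

Sum Corollary 4.2(b) over $j$, with $t=-\Delta$. This gives
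$$\mathbf EX\le\eta\,\mathbf Ee_0(\rho_x)+\eta\le202\eta z.$$
If $X>e_1/2$, then by integrality $X\ge(e_1+1)/2\ge z/200$. By Markov's inequality, this has probability at most $40400\eta$.

Next, choose $j$ uniformly among the indices counted by $e_1$, and let $J$ be the claim "$\mu_j\ge-3\Delta$". If $e_1=0$, use the always-true claim "$\mu_1\ge-1$". Corollary 4.2(a) gives $\mathbf E[Y/\max\{e_1,1\}]\le\eta$. Hence $\mathbf P[Y>e_1/2]\le2\eta$.

Outside these two events, a rich $\rho_x$ has $|K(x,x')|\ge k+e_1-X-Y\ge k$. Finally, $40402\eta<0.01$. ∎

This gives the second stage.

**Lemma 4.5.** *For each $z$, there is a measurement on $O((\log m)/\epsilon^2)$ registers that outputs a list of at most $2k$ indices. On every source for a rich state for which $z$ is calibrated, the list contains at least $k$ indices of margin greater than $-5\Delta$, with probability at least $0.98$.*

*Proof.* By Lemma 2.3, it suffices to treat a finitely supported prior on such sources. Let $L(x)$ consist of the first $2k$ indices with $\mu_j(x)>-4\Delta$, or all of them if there are fewer. Measure as in Lemma 4.4 and output $L(x')$.

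If $|L(x')|<2k$, then $L(x')\supseteq K(x,x')$. So failures of this kind have probability at most $0.01$.

For the other case, apply Corollary 4.2(a) to the claim "$\mu_j\ge-4\Delta$" for a uniformly random $j\in L(x)$. Use the always-true claim if $L(x)$ is empty. Then exchange $x$ and $x'$, using Lemma 4.1(a). This shows that the expected fraction of $L(x')$ with $\mu_j(x)\le-5\Delta$ is at most $\eta$. A list of size $2k$ fails only if this fraction exceeds $1/2$, which has probability at most $2\eta$. ∎

The third stage adapts the repetition argument of [JHL26, GPSTW26] to sources.

**Lemma 4.6.** *Given a list $L$ of at most $2k$ indices, one can use $O(\log^2(2k)/\epsilon^2)$ registers to find a subset of $L$. With probability at least $0.99$, this subset contains every $j\in L$ with $\mu_j\ge-5\Delta$ and no $j$ with $\mu_j\le-7\Delta$.*

*Proof.* Let an instance be a source together with an index $j\in L$ of one of these two kinds. A subset of $L$ is correct if it treats that index correctly.

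Given a finitely supported prior on instances, let $J$ be whichever of "$\mu_j\ge-5\Delta$" and "$-\mu_j\ge7\Delta$" is true. Apply Corollary 4.2(a) with $Q=4k$, and output $\{i\in L:\mu_i(x')>-6\Delta\}$. This is correct with probability at least $1-\eta$.

Lemma 2.3 now gives a measurement on $O(\log(2k)/\epsilon^2)$ registers with this guarantee for every source and each individual index. Perform $O(\log(2k))$ such measurements on fresh registers, and take a majority vote for each index. By Lemma 2.2(a), the guarantee holds conditionally on all earlier outcomes. The Azuma–Hoeffding inequality makes each vote wrong with probability at most $1/(200k)$. Take a union bound over $L$. ∎

*Proof of Theorem 1.1.* Let $n=\lceil C(\log(m/\delta)+\log^2(2k))/\epsilon^2\rceil$ for a sufficiently large constant $C$. Run the procedures of Lemmas 4.3, 4.5 and 4.6 in turn, and output $k$ of the surviving indices if there are that many. The three stages read at most $n/2$ registers.

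On any $(n,\kappa^2n/2)$-source for a rich state, with probability at least $0.95$, we obtain $k$ indices of margin greater than $-7\Delta=-\epsilon/2$. Apply Theorem 1.4 with $t=-\epsilon/2$ and the absolute constant $\gamma=\kappa^2/(2\epsilon^2)$. ∎

## 5 Top-$k$ selection and optimality

### 5.1 Top-$k$ selection

*Proof of Corollary 1.5.* Maintain an interval $[a,a+b]$ containing $v$, together with $k$ indices whose expectations are at least $a$. Start with $[0,1]$ and any $k$ indices.

While $b>\epsilon$, apply Theorem 1.1 to fresh copies, with all thresholds equal to $a+2b/3$ and accuracy $b/3$. If it returns a set, keep that set and discard the bottom third of the interval. Otherwise discard the top third. A correct answer preserves the invariant in both cases.

The number of calls is fixed in advance. Give the $i$th call from the end failure probability $\delta2^{-i}$. Its accuracy parameter is at least $(3/2)^{i-1}\epsilon/3$, so the costs sum to the stated bound. ∎

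### 5.2 The classical lower bound

We include the standard argument in order to compare constants.

**Proposition 5.1.** *Any algorithm that solves $k$-Threshold Search in every dimension with $n$ copies satisfies*
$$n\ge\frac{(1-\delta)\ln\big((m-k+1)/\delta\big)-\ln2}{\mathrm{kl}(\frac12+\epsilon,\frac12)},$$
*even if the state and observables are diagonal. The denominator is $2\epsilon^2+O(\epsilon^4)$.*

*Proof.* Let $k-1$ of the observables be $\mathbb 1$, with threshold $0$. Let the others indicate heads for $m-k+1$ independent coins, with threshold $\frac12+\epsilon$.

If all coins are fair, every set of $k$ indices is an incorrect output. So for some coin $j$, the set consisting of $j$ and the $k-1$ trivial indices is output with probability at most $\delta/(m-k+1)$.

Now change the mean of coin $j$ to $p>\frac12+\epsilon$. That set becomes the only correct output, so its probability is at least $1-\delta$. Data processing and (1) give
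$$n\cdot\mathrm{kl}(p,\tfrac12)\ge(1-\delta)\ln\frac{m-k+1}{\delta}-\ln2.$$
Let $p$ decrease to $\frac12+\epsilon$. ∎

## A The $k$-Threshold Decision problem

The decision problem does not need the shortlist or its verification. The symmetry of the resampling measurement controls both kinds of error at once.

*Proof of Theorem 1.3.* Call $\rho$ *poor* if fewer than $k$ of its margins exceed $-\epsilon$. The first statement of the theorem is true for rich states, and the second is true for poor states. Both are true for all other states. It therefore suffices to distinguish rich states from poor ones.

Use Lemma 4.3 to obtain $z$. Consider a finitely supported prior on states that are rich or poor and for which $z$ is calibrated. Measure fresh copies as in Lemma 4.4, and report the type of $\rho_{x'}$.

If $\rho_{x'}$ is poor, then $|K(x,x')|<k$, because $4\Delta<\epsilon$. Hence
$$\mathbf P[\rho_x\text{ is rich and }\rho_{x'}\text{ is poor}]\le0.01.$$
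By Lemma 4.1(a), the opposite error has the same probability. For each $z$, Lemma 2.3 then gives a measurement with error at most $0.02$ on every rich or poor state for which $z$ is calibrated.

Including the calibration step, the error is at most $0.04$, and the cost is $O((\log m)/\epsilon^2)$ copies. A majority vote over $O(\log(1/\delta))$ independent runs completes the proof. ∎
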